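# Optimal Convergence Rates for Saddle Point Problems under Matrix Sector Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many gradient evaluations a deterministic algorithm needs to find the critical point of a function whose curvature lies between two given, possibly indefinite, matrices $M\prec L$. The answer is an explicit function of the whole spectrum of $M^{-1}L$. Its main ingredient is a new lower bound. Coupling a convex problem with condition number $\kappa$ to only $k\le\kappa$ concave variables raises the complexity from $\sqrt\kappa\log(1/\varepsilon)$ to about $\sqrt{k\kappa}\log(1/\varepsilon)$. Quadratic functions are polynomially easier, so the usual hard instances cannot show this. The proof builds, inside $\mathbb R^k$, many more than $k$ curved coordinates that an algorithm can only explore one at a time.

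## I. Introduction

Gramlich, Ebenbauer and Scherer [1] replaced the two constants of smooth strongly convex optimization by symmetric matrices $M$ and $L$. Their class $S(M,L)$ contains saddle functions as well as convex ones. They characterized when it is well posed, designed time-invariant algorithms by semi-definite programming, and showed by example that the matrices carry information which speeds up convergence. This raises the question of how fast any algorithm can be for a given pair $(M,L)$.

Several neighbouring cases are understood. For convex functions with scalar bounds, accelerated methods are optimal in high dimension and cutting-plane methods in low dimension [2], [3]. For convex quadratics with eigenvalue ratios $\kappa_1\ge\kappa_2\ge\dots$, about $\min_i(i+\sqrt{\kappa_i})$ gradients suffice [4]. The lower bounds for saddle point problems in [5], [6] use quadratics in which both players have high dimension. When the maximizing player has only $k$ variables, Fomin and Gasnikov [7] obtained an upper bound of $k+\sqrt{k\kappa}$ gradients, up to logarithms. We know of no earlier lower bound for this setting that exceeds $k+\sqrt\kappa$.

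The contributions of this paper are as follows. First, we prove that the product $\sqrt{k\kappa}$ is necessary for deterministic algorithms, up to logarithms and at every accuracy. Second, we give an algorithm that exploits the full spectrum in both the convex and the concave directions. Together, these results identify the best convergence rate for every well-posed pair $M\prec L$, up to logarithmic factors.

## II. Problem statement and preliminary results

### A. Notation

The norm $\|\cdot\|$ is Euclidean, $\|v\|_A^2=v^TAv$, and $\log$ is the natural logarithm. The letters $c_0$ and $C$ denote positive absolute constants that may change between statements. For a convex function $\phi$, the point $\operatorname{prox}_\phi(w)$ minimizes $\phi(q)+\frac12\|q-w\|^2$.

### B. Problem statement

The class $S(M,L)$ consists of all $f\in C^1(\mathbb R^d)$ such that, for all $z$ and $\delta$,
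$$\tfrac12\delta^TM\delta\le f(z+\delta)-f(z)-\nabla f(z)^T\delta\le\tfrac12\delta^TL\delta. \tag{1}$$
By [1], every member has a unique critical point $z^*$ exactly when $M$ and $L$ are non-singular and congruent. We assume this, and we assume $M\prec L$.

Choose coordinates in which $L-M=I$ and $M$ is diagonal. Since $M$ and $L$ have the same inertia, each diagonal entry of $M$ is positive or less than $-1$. Rescaling the coordinates gives the normal form
$$z=(x,y),\qquad M=\begin{pmatrix}I&0\\0&-K_-\end{pmatrix},\qquad L=\begin{pmatrix}K_+&0\\0&-I\end{pmatrix},$$
where $K_\pm$ is diagonal with entries $\kappa^\pm_1\ge\kappa^\pm_2\ge\dots\ge1$. The numbers $\kappa_i^+$ and $1/\kappa_i^-$ are the eigenvalues of $M^{-1}L$. We continue both sequences by ones, put $\kappa=\max(\kappa_1^+,\kappa_1^-)$, and measure distances in these coordinates.

**Problem 1.** A query at $z$ returns $f(z)$ and $\nabla f(z)$. For $\varepsilon\in(0,1)$, find the least number $N(\varepsilon)$ of queries with which some deterministic algorithm returns a point within distance $\varepsilon$ of $z^*$, for every $f\in S(M,L)$ with $\|z^*\|\le1$.

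The algorithm knows $M$ and $L$ and is otherwise unrestricted. The class is invariant under translations and under the scalings $f\mapsto s^{-2}f(s\,\cdot)$. Restarting therefore gives
$$N(\varepsilon^j)\le jN(\varepsilon). \tag{2}$$

### C. Two indices of the class $S(M,L)$

**Definition 1 (Saddle index and complexity index).** Set
$$h=\max_{j\ge1}\min\{j,\kappa_j^+,\kappa_j^-\},\qquad H=\max_{i\ge1}\min\Big\{i,\sqrt{h\max(\kappa_i^+,\kappa_i^-)}\Big\}.$$

Thus there are about $h$ directions of each sign with condition number at least $h$. For definite pairs, $h=1$.

**Lemma 2 (Splitting the spectrum).** *We have $1\le h\le H\le\kappa$. After replacing $f$ by $-f$ if necessary:*

1. *$\kappa_j^-\ge h$ for $j\le\lceil h\rceil$, and $\kappa_j^-\le h$ for $j>h$.*
2. *$\kappa_i^+\ge H^2/h$ for $i\le\lceil H\rceil$, and $\kappa_i^+\le H^2/h$ for $i>H$.*

All proofs are in the appendix.

## III. Main results

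### A. The complexity of $S(M,L)$

**Theorem 3 (Complexity for every spectrum).** *For all $\varepsilon\in(0,1)$,*
$$c_0\,\frac{H}{\log^{6}H}\,\log\frac1\varepsilon\ \le\ N(\varepsilon)\ \le\ C\,H\log^2(2\kappa)\log\frac{2\kappa}{\varepsilon}.$$
*The lower bound is asserted when $H$ exceeds an absolute constant.*

In particular, suppose that a method satisfies $\|z_t-z^*\|\le C_0\rho^t\|z^*\|$ on the whole class. Then $\log(1/\rho)\le C\log^6(H)/H$, however large $C_0$ is. The lower bound comes from the following result.

**Theorem 4 (The cost of $k$ concave directions).** *Let $k\ge1$ be an integer, let $a\ge2$, and let $Q=ak$ exceed an absolute constant. If $\kappa^+_{\lceil\sqrt Q\rceil}\ge a$ and $\kappa_k^-\ge k$, then*
$$N(\varepsilon)\ge c_0\,\frac{\sqrt{ak}}{\log^{11/2}Q}\,\log\frac1\varepsilon .$$

### B. Curved coordinates and a resisting oracle

In this subsection and its proofs, $Q$ is sufficiently large, $\Lambda=\log Q$ and $\sigma=\sqrt{20\Lambda/k}$.

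A classical resisting oracle answers each query with a new coordinate that vanishes at all earlier points. In $\mathbb R^k$, linear coordinates run out after $k$ steps. We instead take a random linear function and subtract an interpolant of its values at the earlier points. The key fact is that these corrections accumulate only like a random walk, uniformly on $\mathbb R^k$.

**Lemma 5 (Curved coordinates).** *Let $Z_1\subseteq\dots\subseteq Z_t\subset\mathbb R^k$ be non-empty sets of at most $Q^4$ points of norm at most $11Q$. Let $\zeta_1,\dots,\zeta_t$ be unit vectors such that*
$$|\langle\zeta_i+\dots+\zeta_j,v\rangle|\le\sigma\sqrt{j-i+1}\,\|v\| \tag{3}$$
*for all $i\le j\le t$ and $v\in Z_i-Z_i$. Put $\mu_b(c)=(Q^{-2}+\|c-b\|^2)^{-6\Lambda}$ and*
$$\psi_l(c)=\frac{\sum_{b\in Z_l}\mu_b(c)\langle\zeta_l,b\rangle}{\sum_{b\in Z_l}\mu_b(c)},\qquad n_l(c)=\langle\zeta_l,c\rangle-\psi_l(c).$$
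*Then $|n_l|\le3/Q$ on $Z_l$. Moreover, $\psi_i+\dots+\psi_j$ is $G\sqrt{j-i+1}$-Lipschitz on $\mathbb R^k$, where $G=C_1\Lambda^3\sigma$ and $C_1\ge1$ is absolute.*

The interpolant is Shepard's [8].

Our hard functions are Moreau envelopes plus a fixed quadratic. Let $q=(u,c)\in\mathbb R^{\lceil\sqrt Q\rceil}\times\mathbb R^k$ and $D=\operatorname{diag}(a^{-1}I,kI)$. If $G>1/100$, then $k$ is only polylogarithmic in $Q$, and we omit the block $c$. Put
$$\omega(q)=Q\sqrt{Q^2+\|q\|^2}-3Q^2.$$
Call $\phi$ *admissible* if it is convex, $Q$-Lipschitz, and equal to $\omega$ for $\|q\|\ge10Q$. Its *solution* is the minimizer of $\phi(q)+\frac12\|q\|_D^2$. A *strategy* chooses points $w_t$ deterministically and adaptively. It receives the *answers* $q_t=\operatorname{prox}_\phi(w_t)$ and the values $\phi(q_t)$.

**Proposition 6 (One round).** *There is an even $T\ge c_0\sqrt Q/\Lambda^{9/2}$ with the following property. For each strategy there is an admissible $\phi$ whose solution $q^*$ and tangent $\ell(q)=\phi(q^*)-\langle Dq^*,q-q^*\rangle$ satisfy:*

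1. *$\|q^*\|\le Q$ and $\|Dq^*\|\le Q/2$.*
2. *$\phi(q)-\ell(q)\ge1+\|q-q^*\|$ for $\|q\|\ge10Q$.*
3. *$\phi(q_t)-\ell(q_t)\ge1/Q$ for $t\le T/2$.*

Statements 2 and 3 leave room to insert a rescaled instance near $q^*$. Repeating this proves Theorem 4.

### C. A matching algorithm

A *centroid search* with center $x_c$ and parameter $m$ starts from the Gaussian measure $\mathcal N(x_c,I/(4m))$. It proposes the centroid $\hat x$ of its current measure. On receiving $g\ne0$, it restricts the measure to $\{x:\langle g,x-\hat x\rangle\le0\}$.

**Lemma 7 (Cuts with a margin).** *Let $I\preceq K\preceq\kappa I$ have at most $m$ eigenvalues above $m\varrho^2$, where $\varrho>0$ and $m\varrho^2\ge1$. Suppose that some $x^\circ$ with $\|x^\circ-x_c\|\le1$ satisfies $\langle g,\hat x-x^\circ\rangle\ge\varrho\|g\|_{K^{-1}}$ for every cut. Then there are at most $12m+3m\log\kappa$ cuts.*

Orient $f$ as in Lemma 2. For a query at $(x',y')$ with value $f'$ and gradient $(g_x,g_y)$, write $A_+=\frac12\|g_x\|^2_{K_+^{-1}}$ and $A_-=\frac12\|g_y\|^2_{K_-^{-1}}$. Optimizing the two bounds in (1) gives
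$$\max_yf(x,y)\ge f'+A_-+\langle g_x,x-x'\rangle+\tfrac12\|x-x'\|^2, \tag{4}$$
$$\min_xf(x,y)\le f'-A_++\langle g_y,y-y'\rangle-\tfrac12\|y-y'\|^2. \tag{5}$$
Let $\underline F(x)$ be the maximum of the right sides of (4) over all queries so far. Let $\overline F(y)$ be the minimum of those of (5).

After one query at $0$, the algorithm runs in phases, with $\alpha=h/H$.

1. Compute $x_c=\arg\min\underline F$, $y_c=\arg\max\overline F$ and $\Delta=\max\overline F-\min\underline F$. If $2\Delta\le\varepsilon^2$, return $(x_c,y_c)$. Otherwise rescale $f$ and add a constant so that $\min\underline F=-\frac12$ and $\max\overline F=\frac12$.
2. Start a centroid search for $x$ with center $x_c$ and parameter $2H$, and one for $y$ with center $y_c$ and parameter $8h$. Set $(\bar x,U)=(x_c,\kappa+1)$.
3. Query at $((1-\alpha)\bar x+\alpha\hat x,\ \hat y)$. End the phase if now $\min\underline F\ge-\frac14$ or $\max\overline F\le\frac14$. Otherwise set $U^+=f'-A_+$, perform the first applicable action below, and repeat this step.
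   - (a) If $U^+\ge(1-\alpha)U-\alpha A_-$, pass $g_x$ to the search for $x$.
   - (b) If $U^+\le\frac14-\frac12\sqrt{A_-}$, pass $-g_y$ to the search for $y$ and reset $(\bar x,U)=(x_c,\kappa+1)$.
   - (c) Otherwise set $(\bar x,U)=(x'-K_+^{-1}g_x,\ U^+)$.

**Theorem 8 (Upper bound).** *This algorithm reaches accuracy $\varepsilon$ in Problem 1 with at most $CH\log^2(2\kappa)\log(2\kappa/\varepsilon)$ queries.*

### D. Comparison to earlier approaches

The algorithm is a level method in the sense of [9]. The alternative between descent and a cut with a margin has close counterparts in the convex methods of [10], [11]. That inner problems need not be solved from scratch is the idea of [7], which already contains the bound $k+\sqrt{k\kappa}$ for a low-dimensional block. Theorem 8 allows both blocks to have any dimension and any spectrum.

The lower bound starts from the smoothed maximum of affine functions of Guzmán and Nemirovski [12]. There, each new piece must lie a constant below the previous one, and the total drop limits the length of the chain. Here, a curved coordinate supplies this drop at the points the algorithm visits. At the solution, the drop per step is only about $1/k$. The chain can therefore be about $\sqrt k$ times longer.

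## IV. Examples

### A. Scalar bounds

Let $K_\pm=\kappa_\pm I$, with both blocks of large dimension. Then $h=\min(\kappa_+,\kappa_-)$ and $H=\sqrt{\kappa_+\kappa_-}$.

### B. A few concave variables

Let $K_+=\kappa I_n$ and $K_-=\kappa I_k$, with $k\le\kappa$ and $n\ge\sqrt{k\kappa}$. Then $H=\sqrt{k\kappa}$. If the same $k$ directions were convex, we would have $H=\sqrt\kappa$.

Quadratic members of this class are much easier. By symmetry of the Hessian, $k+1$ queries reveal the affine map $\nabla_yf$, so $y$ can be eliminated. The function $\max_yf$ lies in $S(I,\kappa I)$, and hence $O(k+\sqrt\kappa\log(\kappa/\varepsilon))$ queries suffice. For $\kappa=k^2$ and up to logarithms, quadratics take at most $k$ queries, whereas the class requires $k^{3/2}$.

### C. Structured objective functions

Let $\kappa_i^+=\max(2,\kappa i^{-s})$ with $s>0$, in large dimension. For the convex class, $H$ has order $\kappa^{1/(2+s)}$. Adding a concave block with the same spectrum raises it to order $\kappa^{1/(1+s)}$.

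## V. Conclusion

Up to logarithms, the best convergence rate on $S(M,L)$ is $e^{-1/H}$. The price of indefiniteness is the saddle index $h$, which multiplies the condition numbers. The logarithmic gap and the complexity of randomized algorithms remain open. We have counted only queries, and an inexpensive implementation is a further open question.

## Appendix

### A. Regularization and smooth maxima

Let $\psi$ be bounded and $\Gamma$-Lipschitz, and let $\beta>0$. Its Lasry–Lions regularization [13] is
$$\tilde\psi(c)=\sup_{c'}\inf_{c''}\Big[\psi(c'')+\tfrac\beta4\|c''-c'\|^2-\tfrac\beta2\|c'-c\|^2\Big].$$
It is $\Gamma$-Lipschitz, has a $\beta$-Lipschitz gradient, and satisfies $|\tilde\psi-\psi|\le\Gamma^2/\beta$.

For $\tau>0$, define
$$\operatorname{smax}_\tau(v,v')=\max_{0\le\lambda\le1}\big[\lambda v+(1-\lambda)v'+\tau\lambda(1-\lambda)\big].$$
This function is convex, $C^1$ and non-decreasing, and it commutes with adding a constant to both arguments. Its gradient is $(\lambda,1-\lambda)$, where $\lambda$ is the projection of $\frac12+\frac{v-v'}{2\tau}$ onto $[0,1]$. It exceeds $\max(v,v')$ by an amount in $[0,\tau/4]$, and it equals $v$ when $v\ge v'+\tau$. For increments $(\delta,\delta')$, its first-order Taylor remainder is at most $(\delta-\delta')^2/(4\tau)$.

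Let $T=2^\nu$ and $E>0$, and consider the binary tree of dyadic blocks of $\{1,\dots,T\}$. Define $\operatorname{tmax}(v_1,\dots,v_T)$ by applying $\operatorname{smax}_{E|I|}$ at each inner node $I$. For $t<T$, define $\operatorname{tmax}(v_1,\dots,v_t)$ by sending the other arguments to $-\infty$. For $i\ne j$, let $m(i,j)\ge2$ be the size of the smallest block containing both. We use three facts.

**(T1)** $\max_jv_j\le\operatorname{tmax}(v)\le\max_jv_j+ET/2$.

This follows by summing the excesses along a path.

**(T2)** If $v_j<v_t-2E\,m(t,j)$ for all $j>t$, then $\operatorname{tmax}(v_1,\dots,v_T)=\operatorname{tmax}(v_1,\dots,v_t)$.

Indeed, suppose that the partial derivative in some $v_j$ with $j>t$ is positive. Then each node $I$ above $j$ exceeds its child on that path by at most $E|I|$. The lowest common ancestor of $t$ and $j$ has a value between $v_t$ and $v_j+2E\,m(t,j)$, a contradiction. So these derivatives vanish. By convexity and monotonicity, lowering these arguments does not change the value.

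**(T3)** If increments $\delta_i$ satisfy $|\delta_i-\delta_j|^2\le\Gamma\,m(i,j)$, the Taylor remainder of $\operatorname{tmax}(v_1,\dots,v_t)$ is at most $\nu\Gamma/(4E)$.

Indeed, the increments of the children of $I$ lie between the least and the largest $\delta_i$ with $i\in I$. Each node thus adds at most $\Gamma/(4E)$ to a convex combination of its children's remainders.

### B. Proof of Lemma 2

A maximizer in the definition of $h$ is at least $\lceil h\rceil$. So both sequences are at least $h$ up to that index, which gives $H\ge h$. Also $H\le\sqrt{h\kappa}\le\kappa$. At index $\lfloor h\rfloor+1$, one of the sequences is at most $h$. Replacing $f$ by $-f$ swaps them, so we may assume that it is $\kappa^-$. This proves statement 1.

Likewise, $\max(\kappa_i^+,\kappa_i^-)$ is at least $H^2/h$ for $i\le\lceil H\rceil$ and at most $H^2/h$ for $i>H$. If $H>h$, then $\kappa^-_{\lceil H\rceil}\le h<H^2/h$, so $\kappa^+_{\lceil H\rceil}\ge H^2/h$. If $H=h$, this inequality was shown above. ∎

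### C. Proof of Lemma 5

Write $P=12\Lambda$ and $d_b=(Q^{-2}+\|c-b\|^2)^{1/2}$. Then $\mu_b=d_b^{-P}$, $\|\nabla\mu_b\|\le P\mu_b/d_b$ and $2^P\ge Q^8$. Let $W_l=\sum_{b\in Z_l}\mu_b$.

*Step 1 (values).* If $c\in Z_l$, then $W_l\ge Q^P$ and $|n_l(c)|\le\sum_{b\in Z_l}d_b\mu_b/W_l$. The points with $d_b\le2/Q$ contribute at most $2/Q$ in total. Each other point contributes at most $2^{1-P}/Q$. Hence $|n_l(c)|\le3/Q$.

*Step 2 (gradients).* Differentiation gives
$$\nabla\psi_l(c)=\sum_{b,b'\in Z_l}\frac{\mu_{b'}\nabla\mu_b}{W_l^2}\,\langle\zeta_l,b-b'\rangle .$$
Fix $c$ and sum over $i\le l\le j$. For a pair $b,b'\in Z_j$, let $l_0\ge i$ be the first index with $b,b'\in Z_{l_0}$. The weights $W_l^{-2}$ are non-increasing in $l$. Summation by parts and (3) therefore give
$$\Big|\sum_{l=l_0}^jW_l^{-2}\langle\zeta_l,b-b'\rangle\Big|\le W_{l_0}^{-2}\sigma\sqrt{j-i+1}\,(d_b+d_{b'}).$$
Consequently,
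$$\Big\|\sum_{l=i}^j\nabla\psi_l(c)\Big\|\le P\sigma\sqrt{j-i+1}\sum_{b,b'\in Z_j}\frac{\mu_b\mu_{b'}}{W_{l_0}^2}\Big(1+\frac{d_{b'}}{d_b}\Big).$$

*Step 3 (the double sum).* Since $W_{l_0}\ge\mu_b$, a pair with $d_{b'}>2d_b$ contributes at most $\frac32(d_b/d_{b'})^{P-1}\le3\cdot2^{-P}$. These pairs contribute at most $3$ in total.

For the other pairs, the last factor is at most $3$. Number the points $1,\dots,n$ in order of arrival and put $\Sigma_r=\mu_1+\dots+\mu_r$. For the pair $(r,r')$ we have $W_{l_0}\ge\Sigma_{\max(r,r')}$, and
$$\sum_{r,r'}\frac{\mu_r\mu_{r'}}{\Sigma_{\max(r,r')}^2}\le2\sum_r\frac{\mu_r}{\Sigma_r}\le2+2\log\frac{\Sigma_n}{\mu_1}.$$
Finally, $d_1\le d_r+22Q\le(1+22Q^2)d_r$, so $\Sigma_n/\mu_1\le Q^4(1+22Q^2)^P$. The double sum is thus $O(\Lambda^2)$. ∎

### D. Proof of Proposition 6

Set
$$\gamma=\tfrac1{100},\qquad\beta=\tfrac1{100\Lambda},\qquad E=G^2/\beta,\qquad B=15E\Lambda T,$$
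where $T=2^\nu$ is the largest power of two with
$$48B\le a\gamma^2/T. \tag{6}$$
Since $E$ is a constant multiple of $\Lambda^8/k$, the number $T$ has order $\sqrt Q/\Lambda^{9/2}$. For large $Q$ we have $2\le T\le\sqrt Q/2$, $\nu\le\Lambda$, $E\ge4/Q$, $kB\le Q$ and $G\ge\sigma^2\sqrt k$.

If the block $c$ is omitted, read $c$, $n_l$ and $\tilde n_I$ as zero below, and skip everything that concerns $Z_l$ and $\zeta_l$.

*Step 1 (the pieces).* We will choose orthonormal vectors $e_j$, together with $Z_j\ni0$ and $\zeta_j$ as in Lemma 5. We require (3) also when $v$ is a coordinate vector or a sum $\zeta_{i'}+\dots+\zeta_{j'}$ with $j'<i$. Then, for $i\le j<t$,
$$\Big\|\sum_{l=i}^j\zeta_l\Big\|\le\sigma\sqrt{k(j-i+1)},\qquad\Big|\Big\langle\zeta_t,\sum_{l=i}^j\zeta_l\Big\rangle\Big|\le G\sqrt{j-i+1}. \tag{7}$$
The first bound holds as soon as $\zeta_j$ has been chosen.

For a dyadic block $I$, let $\tilde\psi_I$ be the regularization of $\sum_{l\in I}\psi_l$ from Appendix A, and put $\tilde n_I(c)=\sum_{l\in I}\langle\zeta_l,c\rangle-\tilde\psi_I(c)$. By Lemma 5,
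$$\|\nabla\tilde\psi_I\|\le G\sqrt{|I|},\qquad\Big|\tilde n_I-\sum_{l\in I}n_l\Big|\le E|I|. \tag{8}$$
Let $\mathcal D_j$ be the partition of $\{1,\dots,j-1\}$ into dyadic blocks given by the binary expansion of $j-1$. Define the pieces $v_j=v_j^0+r_j$ by
$$v_j^0(q)=2\sum_{I\in\mathcal D_j}\tilde n_I(c)-10E\sum_{i<j}m(i,i+1),\qquad r_j(q)=\tilde n_{\{j\}}(c)-\gamma\langle e_j,u\rangle .$$
Note that $v_j^0$ does not involve $\zeta_j$.

The gradients of $v_j$ and $v_j^0$ are Lipschitz with constant $(2\nu+1)\beta\le1/50$. By (7) and (8), both functions are Lipschitz in $c$ with constant $2\sigma\sqrt{kT}+6G\sqrt T\le\sqrt{kB}$. Since $0\in Z_1$ and $\sum_{i<T}m(i,i+1)=\nu T$, their absolute values at $0$ are at most $B-ET/2$.

*Step 2 (admissible functions).* For a list $v$ of pieces, put $\Theta(q)=\operatorname{tmax}(v(q))+\|c\|^2/100$. This function is convex, because the quadratic can be added to each piece instead. On $\|q\|\le20Q$ it is Lipschitz with constant $\gamma+\sqrt Q+0.4Q\le Q/2$. Also $\Theta(0)\le Q^2$, even if pieces are shifted by constants of size at most $12Q$.

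Hence $\omega\ge\Theta+Q^2$ for $10Q\le\|q\|\le20Q$. The formulas
$$\phi[v]=\operatorname{smax}_{Q^2}(\Theta,\omega)\ \text{ on }\|q\|\le20Q,\qquad\phi[v]=\omega\ \text{ on }\|q\|\ge10Q \tag{9}$$
therefore agree on the overlap and define an admissible $C^1$ function.

*Step 3 (the oracle).* Extend the strategy to $T$ queries in any way. When it asks for $w_t$, proceed as follows.

- Choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to the $u$-parts of $w_1,\dots,w_t$. This is possible because $2T\le\sqrt Q$.
- For $|\eta|\le12Q$, let $\bar q(\eta)$ minimize
$$J_\eta(q)=\phi[v_1,\dots,v_{t-1},v_t^0+\eta](q)+\tfrac12\|q-w_t\|^2 .$$
- Form $Z_t$ from $Z_{t-1}$, where $Z_0=\{0\}$, by adding the $c$-parts of $q_{t-1}$ (if $t>1$) and of all $\bar q(\eta)$ with $\eta\in Q^{-2}\mathbb Z$. Discard points of norm above $11Q$. Then $|Z_t|\le Q^4$.
- Draw $\zeta_t$ uniformly from $\{\pm k^{-1/2}\}^k$. Abort if a required instance of (3) with $j=t$ fails.
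- Answer with the proximal point $q_t=(u_t,c_t)$ and the value of $\phi[v_1,\dots,v_t]$ there.

For each pair $i\le j$, at most $2Q^8$ vectors are tested in (3), and they are determined before $\zeta_i$ is drawn. By Hoeffding's inequality, each test fails with probability at most $2e^{-k\sigma^2/2}=2Q^{-10}$. The probability of aborting is thus at most $4/Q$. Fix a run that does not abort.

Let $\lambda_i\in[0,1]$ be the derivative of (9) with respect to the $i$-th piece at $q_t$, and put $s=\lambda_t$. The gradient of $\omega$ is a positive multiple of $q$. So, for some $\vartheta\ge0$, the vector $(1+\vartheta)u_t-\gamma\sum_{i\le t}\lambda_ie_i$ is the $u$-part of $w_t$. Hence
$$0\le\langle e_t,u_t\rangle\le\gamma s,\qquad\langle e_j,u_t\rangle=0\quad(j>t). \tag{10}$$

*Step 4 (the answer moves against $\zeta_t$).* We claim that, if $\|q_t\|<10Q$,
$$n_t(c_t)+\gamma^2s\le2E. \tag{11}$$
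If $c$ is omitted, this holds because $\gamma^2<G^2\le E$. Assume therefore that $G\le\gamma$.

Put $\eta=r_t(q_t)$, so that $|\eta|\le11Q$. Write $\bar q=\bar q(\eta)=(\bar u,\bar c)$, $g=\nabla r_t(q_t)$ and $\zeta=(0,\zeta_t)$. Then $\|g-\zeta\|\le0.02$. The optimality condition for $q_t$ reads $\nabla J_\eta(q_t)=-sg$. Strong convexity gives $\|q_t-\bar q\|\le1.02s$.

We next bound the curvature of $J_\eta$ along $\zeta$. Consider its pieces with indices $i<j$, and let $m=m(i,j)$. Outside the smallest block containing $i$ and $j$, the partitions $\mathcal D_i$ and $\mathcal D_j$ agree. Inside it, each has distinct block sizes at most $m/2$. By (8), the terms $\tilde\psi_I$ that do not cancel contribute at most $6G\sqrt m$ to each of the two gradients. The linear parts in $c$ differ by two sums of at most $m$ consecutive $\zeta_l$ with $l<t$. By (7), the derivatives of the two pieces along $\zeta$ thus differ by at most $14G\sqrt m$, everywhere.

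For a step $\delta\zeta$ with $|\delta|\le1$, (T3) bounds the remainder of $\operatorname{tmax}$ by $49\nu\beta\delta^2\le0.49\delta^2$. The remainders of $\Theta$ and of $\omega$ are therefore at most $0.51\delta^2$. The outer smooth maximum adds at most $(1.5Q\delta)^2/(4Q^2)$, and the proximal term adds $\delta^2/2$. The total is at most $2\delta^2$. Taking $\delta=s/4$, we obtain
$$J_\eta(q_t)+s\langle g,q_t-\bar q\rangle\le J_\eta(\bar q)\le J_\eta(q_t+\delta\zeta)\le J_\eta(q_t)-0.12s^2.$$
So $\langle g,q_t-\bar q\rangle\le-0.12s$, which also holds if $s=0$. The vector $(0,\nabla n_t)$ is everywhere within $0.03$ of $g$. Hence
$$n_t(c_t)-n_t(\bar c)\le-0.12s+0.03\cdot1.02s\le-\gamma^2s.$$

Finally, $0\le J_{\eta'}-J_{\eta''}\le\eta'-\eta''$ for $\eta'\ge\eta''$. By strong convexity, $\|\bar q(\eta')-\bar q(\eta'')\|^2\le\eta'-\eta''$. Thus $\bar c$ is within $1/Q$ of $Z_t$, and $n_t(\bar c)\le5/Q\le2E$. This proves (11).

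*Step 5 (consistency).* Let $\phi=\phi[v_1,\dots,v_T]$. Suppose that $\|q_t\|<10Q$, and let $j>t$ and $m=m(t,j)$. The constant terms of $v_j^0$ and $v_t^0$ differ by at least $10Em$. Cancelling the common blocks and using (8) and (10) gives
$$v_j(q_t)-v_t(q_t)\le\gamma^2s+n_t(c_t)+2\sum_{l=t+1}^j|n_l(c_t)|+4Em-10Em.$$
Here $c_t\in Z_l$ for $l>t$, so the term containing the sum is at most $6m/Q\le1.5Em$. With (11) and $m\ge2$, it follows that
$$v_j(q_t)+E<v_t(q_t)-2Em. \tag{12}$$
By (T2), $\phi(q_t)=\phi[v_1,\dots,v_t](q_t)$. This is also true when $\|q_t\|\ge10Q$, where both sides equal $\omega(q_t)$. Since $\phi\ge\phi[v_1,\dots,v_t]$ everywhere, $q_t=\operatorname{prox}_\phi(w_t)$. All answers are therefore those of $\phi$.

*Step 6 (the solution).* Let $\Phi=\phi+\frac12\|\cdot\|_D^2$, $u^\circ=\frac{a\gamma}T\sum_je_j$ and $\delta_0=a\gamma^2/T$. At $(u^\circ,0)$, both $\Theta$ and $\omega+Q^2$ are at most $B-\delta_0$. Hence $\Phi(u^\circ,0)\le B-\delta_0/2<0$, and in particular $\|q^*\|<10Q$.

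On this ball, $\phi$ is at least the average of the pieces. Using $\sqrt{kB}\,\|c\|\le B+\frac k4\|c\|^2$, we get
$$\Phi(u,c)\ge-\frac{\delta_0}2-2B+\frac1{2a}\|u-u^\circ\|^2+\frac k4\|c\|^2.$$
By (6), it follows that
$$\|u^*-u^\circ\|^2\le6aB\le\frac{a^2\gamma^2}{8T},\qquad k\|c^*\|^2\le12B\le a. \tag{13}$$
This gives statement 1. Since $\phi(q^*)\le0$, we have $\phi(q)-\ell(q)\ge\frac Q2\|q\|-\frac72Q^2$ for $\|q\|\ge10Q$. This gives statement 2, and also statement 3 when $\|q_t\|\ge10Q$.

Let $\lambda_j^*$ be the derivatives of (9) with respect to the pieces at $q^*$. Stationarity in $u$ gives $\gamma\lambda_j^*=(\vartheta+1/a)\langle e_j,u^*\rangle$ with $\vartheta\ge0$. By (13) and the Cauchy–Schwarz inequality,
$$\sum_{j>T/2}\lambda_j^*\ge\frac1{a\gamma}\sum_{j>T/2}\langle e_j,u^*\rangle\ge\frac14.$$
Now raise all pieces with $j>T/2$ by $E$. If $t\le T/2$ and $\|q_t\|<10Q$, then (12) and (T2) show that the value at $q_t$ does not change. The first formula in (9) is jointly convex in $q$ and the amount of the raise. Its tangent inequality at $q^*$ and raise $0$ yields $\phi(q_t)\ge\ell(q_t)+E/4\ge\ell(q_t)+1/Q$. ∎

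### E. Proof of Theorem 4

*Step 1 (many rounds).* Let $\theta=Q^{-4}$. We show by induction on $r$ that, for each strategy, some admissible function has a solution of norm at most $2Q$ at distance at least $\theta^r$ from the first $rT/2$ answers. For $r=0$, take $\omega$.

For $r\ge1$, let $\phi,q^*,\ell$ be given by Proposition 6. For an admissible $\chi$, put
$$\chi_\theta(q)=\ell(q)+\frac1{2Q}+\theta^2\chi\Big(\frac{q-q^*}\theta\Big),\qquad\phi_\chi=\max(\phi,\chi_\theta).$$
Since $|\chi(0)|\le18Q^2$, the last term of $\chi_\theta$ has absolute value at most $18Q^{-6}+Q^{-3}\|q-q^*\|$. This is at most $1/(4Q)$ for $\|q\|\le10Q$. Proposition 6 thus gives $\chi_\theta\le\phi$ for $\|q\|\ge10Q$ and at the first $T/2$ answers. So $\phi_\chi$ is admissible and produces these same answers and values.

Let $\mathcal B$ be the closed ball of radius $20\theta Q$ around $q^*$. On $\mathcal B$ we have $\phi-\ell\le30Q^{-2}<1/(4Q)$. Hence $\chi_\theta>\phi$ on $\mathcal B$, and the first $T/2$ answers lie outside $\mathcal B$.

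Each later query $w$ can be answered with one query to $\chi$. That query gives
$$\operatorname{prox}_{\chi_\theta}(w)=q^*+\theta\operatorname{prox}_\chi\big((w+Dq^*-q^*)/\theta\big).$$
Local minima of convex functions are global. So if this point is in $\mathcal B$, it is the answer for $\phi_\chi$. Otherwise the answer lies outside $\mathcal B$. There, $\phi_\chi$ equals the function $\phi_\omega$, which does not depend on $\chi$, and the answer is that of $\phi_\omega$.

This defines a strategy against $\chi$. Choose $\chi$ for it by the induction hypothesis, and let $q'$ be its solution. Then $q^*+\theta q'\in\mathcal B$ minimizes $\chi_\theta+\frac12\|\cdot\|_D^2$, so it is the solution of $\phi_\chi$. Its norm is at most $2Q$. Answers inside $\mathcal B$ are at distance at least $\theta\cdot\theta^{r-1}$ from it, and the others are at distance at least $18\theta Q$. This completes the induction.

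*Step 2 (return to $S(M,L)$).* Use $\lceil\sqrt Q\rceil$ convex coordinates with $\kappa_i^+\ge a$. If the block $c$ is present, then $k\ge2$, and we also use $k$ concave coordinates with $\kappa_j^-\ge k$. On these coordinates put $M'=\operatorname{diag}(I,-kI)$, $L'=\operatorname{diag}(aI,-I)$ and
$$f(z)=\tfrac12z^TM'z+\min_q\big[\phi(q)+\tfrac12\|q-w\|^2\big],\qquad w=(L'-M')^{1/2}z.$$
Add $\frac12x_i^2$ or $-\frac12y_j^2$ for each remaining coordinate. A Moreau envelope lies in $S(0,I)$ and has gradient $w-\operatorname{prox}_\phi(w)$. So $f\in S(M,L)$, and one proximal query answers one query to $f$.

If $q^*$ is the solution of $\phi$, then $w^*=(I-D)q^*$ has proximal point $q^*$. Substitution shows that $w^*$ corresponds to the critical point of $f$. Thus $\|z^*\|\le2Q^2$. Since proximal maps are non-expansive, also $\|z-z^*\|\ge\|\operatorname{prox}_\phi(w)-q^*\|/\sqrt Q$.

Count the output of the algorithm as one more query, and rescale by $2Q^2$. Step 1 gives $N(Q^{-4r-3})\ge rT/2$ for all $r$. Apply (2) with $j=\lceil(4r+3)\Lambda/\log(1/\varepsilon)\rceil$ and let $r\to\infty$. This yields $N(\varepsilon)\ge T\log(1/\varepsilon)/(8\Lambda)$. ∎

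### F. Proof of Lemma 7

Suppose there are $J$ cuts $g_1,\dots,g_J$. A half-space through the centroid of a log-concave density has at most the fraction $1-1/e$ of its mass [14]. So the remaining Gaussian mass is at most $(1-1/e)^J$.

The remaining set contains $x^\circ+V$, where $V$ is the intersection of the slabs $|\langle g_j,v\rangle|\le\varrho\|g_j\|_{K^{-1}}$. Since $V$ is symmetric, the mass of $x^\circ+V$ is at least $e^{-2m}$ times that of $x_c+V$.

Let $R$ have the eigenvectors of $K$ and the eigenvalues $\min(1,m\varrho^2/\lambda_i(K))$. The density of $\mathcal N(0,I/(4m))$ is at least $\sqrt{\det R}\ge\kappa^{-m/2}$ times that of $\mathcal N(0,R/(4m))$. Under the latter, each slab has probability at least $3/4$ by Chebyshev's inequality. For a centered Gaussian, an intersection of symmetric slabs has probability at least the product of their probabilities [15]. Hence
$$(1-1/e)^J\ge e^{-2m}\kappa^{-m/2}(3/4)^J,$$
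and taking logarithms proves the claim. ∎

### G. Proof of Theorem 8

*Step 1 (phases).* By (4) and (5), $\underline F(x^*)\le f(z^*)\le\overline F(y^*)$. Strong convexity and concavity of the models give $\|(x_c,y_c)-z^*\|^2\le2\Delta$, so the output is correct. After the first query, $\Delta\le\frac12\|\nabla f(0)\|^2\le\kappa^2/2$. Each phase multiplies $\Delta$ by at most $3/4$. There are thus $O(\log(2\kappa/\varepsilon))$ phases.

Fix a phase, in its normalized units. Then $f(x_c,y)\le f(z^*)+\frac\kappa2\|x_c-x^*\|^2\le\kappa+1$ for all $y$. Together with (1), this shows that $f(\bar x,\hat y)\le U$ throughout the phase.

Consider any time at which the phase has not ended, and let $x^\circ,y^\circ$ optimize the current models. Then $\underline F(x^\circ)<-\frac14$ and $\overline F(y^\circ)>\frac14$. By strong convexity and concavity, these points are within distance $1$ of $x_c$ and $y_c$.

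*Step 2 (actions (a) and (b)).* Convexity in $x$ gives $\alpha\langle g_x,\hat x-x'\rangle\ge(1-\alpha)(f'-U)$. In action (a), this implies $f'+A_-+\langle g_x,\hat x-x'\rangle\ge A_+/\alpha$. Evaluating the right side of (4) at $x^\circ$ yields
$$\langle g_x,\hat x-x^\circ\rangle>\tfrac14+A_+/\alpha\ge(2\alpha)^{-1/2}\|g_x\|_{K_+^{-1}}.$$
In action (b), evaluating the right side of (5) at $y^\circ$ yields
$$\langle-g_y,\hat y-y^\circ\rangle>\tfrac14-U^+\ge8^{-1/2}\|g_y\|_{K_-^{-1}}.$$
In particular, all cuts are non-zero. The thresholds $m\varrho^2$ of the two searches are $H^2/h$ and $h$. By Lemmas 2 and 7, action (a) occurs $O(H\log2\kappa)$ times and action (b) occurs $O(h\log2\kappa)$ times.

*Step 3 (action (c)).* Consider a stretch without action (b), and recall that action (a) does not change $U$. Action (c) gives $U^+<(1-\alpha)U$. So $U\le\frac14$ after $O(\alpha^{-1}\log2\kappa)$ such actions.

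From then on, write $\delta=\frac14-U\ge0$ and $\delta^+=\frac14-U^+$. The failure of (a) and (b) gives
$$\delta^+>(1-\alpha)\delta+\alpha\big(\tfrac14+A_-\big),\qquad A_->4(\delta^+)^2.$$
Hence $\alpha/4<\delta^+<1/(4\alpha)$. Since $\frac14+4(\delta^+)^2\ge2\delta^+$, we also have $(1-2\alpha)\delta^+>(1-\alpha)\delta$, and so $\delta^+\ge(1+\alpha)\delta$. As $1/\alpha\le\kappa$, the stretch contains $O(\alpha^{-1}\log2\kappa)$ actions (c).

A phase therefore uses $O\big(H\log2\kappa+h\alpha^{-1}\log^22\kappa\big)=O(H\log^22\kappa)$ queries. ∎

### H. Proof of Theorem 3

The upper bound is Theorem 8. For the lower bound, Lemma 2 allows us to apply Theorem 4 with $a=H^2/h$ and $k=\lfloor h\rfloor$. Then $H^2/2\le Q\le H^2$, and the claim follows. ∎
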